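\documentclass[amsmath,amssymb,nofootinbib,prd]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{{\par\em Proof.}}{\hfill$\blacksquare$\smallskip\par}
\def\Q{{\cal Q}}
\def\E{{\cal E}}
\def\tF{\tilde F}
\def\tr{\mathop{\rm tr}\nolimits}
\def\ad{\mathop{\rm ad}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}
\def\dv{\mathop{\rm div}\nolimits}
\def\osc{\mathop{\rm osc}\nolimits}
\def\cut{\mathop{\rm cut}\nolimits}

\begin{document}

\title{Noisy Hybrid Algorithms of Arbitrary Order\\ and the Asymptotics of their Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent We show that a Hybrid algorithm driven by a noisy force can have step size errors of any prescribed order. The method is to give the Gaussian noise an equation of motion of its own. For any real power of a fermion determinant this yields a differential equation that preserves the desired distribution exactly. The $R$ algorithm is a second-order discretization of such an equation, and fourth order costs four Dirac solves per step. For a general smooth estimator of the force, a chain of $k$ noise fields gives order $k$. We also prove an expansion to all orders, with bounds on the remainder, for the equilibrium expectation values of inexact Hybrid algorithms. For analytic actions the results hold on every finite lattice at all couplings. For local observables they are uniform in the volume at strong coupling, and for short trajectories whenever the ideal algorithm mixes uniformly.
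\end{abstract}

\maketitle

\section{Introduction}

Hybrid algorithms \cite{duane} sample a distribution $e^{-S}$ by alternating a momentum heatbath with a numerically integrated Molecular Dynamics trajectory. Unless a Metropolis test is appended \cite{hmc}, the chain settles into a distribution $e^{-(S+\Delta S)}$ that depends on the step size $h$. With an exact force the order of this error can be raised at will by composing leapfrog steps \cite{wiggle}. Matters are different when only an unbiased estimate of the force is affordable, as for a fractional power of the fermion determinant. The noise then heats the momenta and causes an error of first order. The $R$ algorithm of Gottlieb \emph{et al.} \cite{gottlieb} reaches second order by a careful choice of the time at which the noise is generated.

Clark and Kennedy \cite{ck} gave a unified account of these algorithms. They derived a condition for the fixed point and expanded it formally in $h$, finding $\Delta S=O(h^2)$ for the leapfrog and $R$ algorithms and $\Delta S=O(h)$ for a generic noisy force. They noted that the leading noise term is a variance, and concluded from its positivity that a higher-order $R$ algorithm was very unlikely to exist.

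For determinants the question can be bypassed by rational approximation \cite{rhmc}, but it has returned in stochastic gradient sampling. There the usual remedy is to compensate for the covariance of the noise \cite{vzt}. Matthews and Weare \cite{nogin} obtain second order when this covariance is known, and Ye \emph{et al.} \cite{ye} prove second order when it is estimated, with constants that depend on the dimension. We know of no higher order for a general noisy force at a fixed number of force evaluations per step.\footnote{A bound $O(h^K)$ is stated in \cite{cdc} for an integrator of order $K$ with an uncorrected noisy force. It does not hold in general: see \cite{ck}, and the explicit first-order example in Appendix C of \cite{pw}. Extrapolation in $h$ \cite{romberg} improves estimates but leaves the sampled distribution unchanged.} The rejection sampler of Chen \emph{et al.} \cite{ccdr} has a cost polylogarithmic in the accuracy, but its cost bound contains the total variance of the force, which is proportional to the volume. Bounds on the local error that are uniform in the volume, or nearly so, are known for exact forces and are of low order \cite{lz,ccnw}. These works treat distributions on Euclidean space, often under weaker smoothness assumptions than ours. We stay in the setting of lattice gauge theory.

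Our aim is to remove the barrier at second order. For each $k$ we construct an algorithm $R^{(k)}$, with no acceptance test, whose equilibrium expectation values have errors $O(h^k)$ (Theorem~\ref{thm:main}). If the estimator is polynomial in the noise, as stochastic trace estimators are, the number of evaluations per step is independent of $h$ and of the volume. Besides the estimator we use only its gradient with respect to the noise, which for fermions needs no further solves. We also replace the formal leading-order estimates of \cite{ck} for the Hybrid, $R_0$, $\chi$ and $R$ algorithms by a rigorous expansion to all orders (Theorem~\ref{thm:exp}). The constants in both theorems are independent of the volume under conditions (b) or (c) of Proposition~\ref{prop:poisson}.

Several ingredients are borrowed. Expansions of invariant measures through a Poisson equation go back to Talay and Tubaro \cite{tt}, and our order conditions are the Hybrid analogue of those of Abdulle, Vilmart and Zygalakis \cite{avz}. Auxiliary variables that absorb heat are familiar from thermostat chains and adaptive thermostats \cite{thermo}. The noise is also made dynamical in pseudo-marginal Hybrid Monte Carlo \cite{pm}, which however needs an unbiased estimate of $e^{-S}$ rather than of the force. Writing a centred function as a Gaussian divergence is Stein's device, recently applied to sampling in \cite{cclz}, and the rotation between two noise fields is that of Maurey and Pisier \cite{pisier}.

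We define locality in \S\ref{sec:local} and the class of algorithms in \S\ref{sec:hybrid}. Their fixed points are expanded in \S\ref{sec:equil}, and the new noisy algorithms are constructed in \S\ref{sec:noisy}. Two appendices contain the estimates on local functions and on the ideal algorithm.

\section{Hamiltonian Dynamics and Locality}\label{sec:local}

Let $\Lambda$ be a finite set of links with a metric $d$, in which a ball of radius $R$ has at most $C_0(1+R)^{d_0}$ elements. The link $x$ carries an element $U_x$ of a compact connected Lie group $G$ of unitary matrices, a momentum $p_x=\sum_cp_{x,c}t_c$ in its Lie algebra, and a bounded number of real noise variables $\eta_i$. The generators $t_c$ are orthonormal for $(A,B)=\re\tr A^\dagger B$. We write $a=(x,c)$, and the distance between two indices is that between their links. Angle brackets denote standard Gaussian averages over $p$ or $\eta$.

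Let $\partial_a$ and $D_a$ be the derivatives along $U_x\mapsto e^{\epsilon t_c}U_x$ and $U_x\mapsto U_xe^{\epsilon t_c}$ respectively. They are related by the adjoint action of $U_x$. For a smooth action $S$, let $\rho\propto e^{-S}dU$ be the desired distribution and $F_a=-\partial_aS$ the force. The Hamiltonian $H=\frac12p^2+S$ has the vector field
\[
 \hat H=\sum_a\Bigl(p_a\partial_a+F_a\frac\partial{\partial p_a}\Bigr),
\]
and its flow preserves the probability measure $\nu\propto e^{-H}dU\,dp$. We write $T_t=e^{t\hat H}$ for composition with the flow.

We consider a collection of lattices, possibly just one, each with its own action. Constants never depend on the member of the collection or on the step size. They may depend on the trajectory length and on the order of approximation.

Let $\nabla^\alpha$ be a product of $|\alpha|$ derivatives, each of the form $D_a$, $\partial/\partial p_a$ or $\partial/\partial\eta_i$. Let $d(x,\alpha)$ be the greatest distance from $x$ to an index in the word $\alpha$, or zero if $\alpha$ is empty. Throughout we assume that there is a $\kappa>0$ such that for every $j$
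\begin{equation}\label{eq:force}
 L_j\equiv\sup_{\Lambda,a}\|F_a\|_{j,a}<\infty,\qquad
 \|g\|_{j,x}\equiv\sum_{|\alpha|\le j}e^{\kappa d(x,\alpha)}\sup|\nabla^\alpha g|.
\end{equation}

The momenta and the noise are unbounded, so we need a measure of size that allows polynomial growth without introducing powers of the volume. With $z_i$ running over the components of $p$ and $\eta$, put
\[
 [g]_r=\inf\Bigl\{\sum_ic_i:\ c_i\ge0,\ \ |g|\le\sum_ic_i(1+|z_i|)^r\ \hbox{everywhere}\Bigr\}.
\]
For a function of $U$ alone this is the supremum norm. Under any probability distribution the mean of $|g|$ is at most $[g]_r$ times the largest of the means of $(1+|z_i|)^r$.

\begin{definition}
A family of $C^j$ functions $g$, each with a centre $x$, \emph{belongs to $\Q^j$} if for every $s$ there are $r$ and $C$, common to the family, such that
\[
 [\nabla^\alpha g]_r\le C\,(1+d(x,\alpha))^{-s}\qquad(|\alpha|\le j).
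\]
It belongs to $\Q$ if this holds for all $j$. A map or vector field is \emph{local} if its components, each centred at its own link, form a family in $\Q$. The components of a link variable are its matrix entries. If a map depends on a parameter, we require the same of its derivatives of each order with respect to that parameter.
\end{definition}

An \emph{observable} is a function of $U$. For example, Wilson loops of bounded size form a family of observables in $\Q$. By Appendix~\ref{app:local}, the class $\Q^j$ is stable under algebraic operations, Gaussian averages and composition with local maps, and the Hamiltonian flow preserves it over any bounded time.

We write $\lambda=O_j(\epsilon)$ if the linear functionals $\lambda$ satisfy $|\lambda(g)|\le C\epsilon$ on each family in $\Q^j$, with $C$ depending on the family. For an operator $A$ the functional $g\mapsto\lambda(Ag)$ is denoted by $\lambda A$.

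\section{Hybrid Stochastic Algorithms}\label{sec:hybrid}

\subsection{The Ideal Algorithm}

Fix a trajectory length $\tau>0$, and let $\Pi$ be the Gaussian average over $p$. If Hamilton's equations could be solved exactly, the transition operator on observables would be $P=\Pi T_\tau$, with fixed point $\rho$. The response of this chain to a perturbation is governed by
\[
 \Gamma=\sum_{l\ge0}(P^l-\rho),\qquad (1-P)\Gamma=\Gamma(1-P)=1-\rho .
\]
We say that \emph{$(\Gamma_J)$ holds} if, for $1\le j\le J$ and each family of observables $f$ in $\Q^j$, every series $\Gamma f$ converges uniformly and the sums form a family in $\Q^j$. This condition involves neither the integrator nor the noise. The following criteria are proved in Appendix~\ref{app:poisson}.

\begin{proposition}\label{prop:poisson}
Condition $(\Gamma_J)$ holds in each of the following cases.
\begin{itemize}
\item[(a)] There is a single lattice and $S$ is real analytic. Both $\tau$ and $J$ are arbitrary.
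\item[(b)] $\tau\le1$, $\tau^2L_1\le c/J$, and for some $C,\gamma>0$ and all $C^1$ observables
\begin{equation}\label{eq:mix}
 \sup|P^lf-\rho(f)|\le Ce^{-\gamma l}\sum_a\sup|D_af|\qquad(l\ge0).
\end{equation}
\item[(c)] $\tau\le1$ and $L_1\le c(\tau,J)$.
\end{itemize}
Apart from the arguments shown, the positive constants $c$ and $c(\tau,J)$ depend only on $G$, $\kappa$, $C_0$ and $d_0$.
\end{proposition}

Inequality (\ref{eq:mix}) is the usual form of uniform exponential mixing for lattice systems \cite{sz}. Case (c) is the strong coupling regime.

\subsection{Inexact Algorithms}

\begin{definition}\label{def:step}
An \emph{admissible step} is a local map $\Psi_h:(U,p,\eta)\mapsto(U',p')$, with parameter $0\le h\le1$, that has two further properties. Let $K_h\phi=\langle\phi\circ\Psi_h\rangle_\eta$ and $A_i=\frac1{i!}\partial_h^iK_h|_{h=0}$.
\begin{itemize}
\item Consistency: $A_0=1$ and $A_1=\hat H$.
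\item Stability: $\langle|p'_a-p_a|^r\rangle_\eta^{1/r}\le C_rh$ for every $r\ge1$, uniformly in $a$, $U$ and $p$.
\end{itemize}
\end{definition}

Neither reversibility nor area preservation is required. The associated algorithm refreshes the momenta and then takes $N=\tau/h$ steps, with independent noise for each. Its transition operator preserves continuous functions on the compact space $G^\Lambda$, so it has a fixed point $\rho_h$. Our results apply to every fixed point.

By Lemmas~\ref{lem:closure} and~\ref{lem:flow}, the operators $\Pi$, $K_h$ and $T_t$ preserve $\Q^j$, uniformly in $h$ and $0\le t\le\tau$. The operator $A_i$ and the Taylor remainder $h^{-i}(K_h-\sum_{l<i}h^lA_l)$ map $\Q^{j+i}$ to $\Q^j$. Since $T_h-1-h\hat H=\int_0^h(h-t)T_t\hat H^2dt$, consistency gives
\begin{equation}\label{eq:KT}
 h^{-2}(K_h-T_h):\Q^{j+2}\to\Q^j .
\end{equation}

\section{Equilibrium Distributions}\label{sec:equil}

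Let $\mu_l$ be the distribution of $(U,p)$ after $l$ steps of a trajectory started from $\rho_h$. The fixed point condition reads
\begin{equation}\label{eq:fp}
 \mu_{l+1}=\mu_lK_h\quad(0\le l<N),\qquad\mu_0=\mu_N\Pi .
\end{equation}
By stability and Minkowski's inequality, the $L^r$ norm of each $p_a$ grows by at most $C_r\tau$ along the trajectory. Hence $\mu_l=O_0(1)$.

\subsection{Approximate Fixed Points}

We first show that an approximate solution of (\ref{eq:fp}) is close to the true one. No mixing estimate for the inexact chain is needed, because we can compare with the ideal chain repeatedly and gain a power of $h$ each time.

\begin{lemma}\label{lem:stab}
Assume $(\Gamma_{j+2m})$. Let $\tilde\mu_0,\dots,\tilde\mu_N$ be linear functionals such that
\[
 \tilde\mu_l=O_j(1),\qquad\tilde\mu_l(1)=1,\qquad\tilde\mu_0=\tilde\mu_N\Pi,\qquad
 \tilde\mu_lK_h-\tilde\mu_{l+1}=O_j(h\epsilon).
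\]
Then $\mu_l-\tilde\mu_l=O_{j+2m}(\epsilon+h^m)$. All bounds are uniform in $l$.
\end{lemma}

\begin{proof}
Put $e_l=\mu_l-\tilde\mu_l$. We use induction on $m$, the case $m=0$ being immediate. Suppose that $e_l=O_i(\epsilon+h^m)$ with $i=j+2m$, and let $\epsilon'=\epsilon+h^{m+1}$. By (\ref{eq:KT}),
\[
 e_{l+1}-e_lT_h=e_l(K_h-T_h)+(\tilde\mu_lK_h-\tilde\mu_{l+1})=O_{i+2}(h\epsilon').
\]
Summing at most $\tau/h$ such terms gives
\begin{equation}\label{eq:tele}
 e_l-e_0T_{lh}=\sum_{l'<l}(e_{l'+1}-e_{l'}T_h)\,T_{(l-1-l')h}=O_{i+2}(\epsilon').
\end{equation}
Now $e_0=e_N\Pi=e_0\Pi$, so on observables $e_N-e_0T_\tau=e_0(1-P)$. As $e_0(1)=0$, it follows that
\[
 e_0=(e_N-e_0T_\tau)\,\Gamma\,\Pi=O_{i+2}(\epsilon').
\]
Inserting this in (\ref{eq:tele}) gives the same bound for every $e_l$.
\end{proof}

\subsection{Expansion to All Orders}

\begin{theorem}\label{thm:exp}
Consider an admissible step, let $m\ge1$, and assume $(\Gamma_{4m})$. There are linear functionals $\lambda_1,\dots,\lambda_{m-1}$, independent of $h$, such that for each family of observables $f$ in $\Q^{4m}$ and every fixed point $\rho_h$
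\[
 |\lambda_i(f)|\le C,\qquad
 \Bigl|\rho_h(f)-\rho(f)-\sum_{i=1}^{m-1}h^i\lambda_i(f)\Bigr|\le Ch^m .
\]
If $k\le m$ and
\begin{equation}\label{eq:order}
 \nu A_i=0\qquad(1\le i\le k),
\end{equation}
then $\lambda_1=\dots=\lambda_{k-1}=0$. If moreover $k<m$, then $\lambda_k(f)=\int_0^\tau\nu(A_{k+1}T_t\Gamma f)\,dt$.
\end{theorem}

\begin{proof}
We take $\tilde\mu_l=\sum_{i<m}h^i\lambda_i(lh)$, where $\lambda_0(t)=\nu$ and, recursively for $i\ge1$ and $0\le t\le\tau$,
\begin{align*}
 \sigma_i(t)&=\sum_{q=2}^{i+1}\Bigl(\lambda_{i+1-q}(t)A_q-\frac1{q!}\partial_t^q\lambda_{i+1-q}(t)\Bigr),\\
 \beta_i(t)&=\int_0^t\sigma_i(t')T_{t-t'}\,dt',\qquad
 \lambda_i(t)=\beta_i(\tau)\Gamma\Pi T_t+\beta_i(t).
\end{align*}
By induction these functionals annihilate constants. They satisfy\footnote{On a given lattice a functional that is $O_j(1)$ is continuous in every polynomially weighted $C^j$ norm. In such a norm, with a large enough weight, $t\mapsto T_t\phi$ is continuous for $\phi\in\Q^j$ and continuously differentiable for $\phi\in\Q^{j+1}$. This justifies the integrations and differentiations in $t$.}
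\begin{equation}\label{eq:ode}
 \partial_t\lambda_i=\lambda_i\hat H+\sigma_i,\qquad
 \lambda_i(\tau)\Pi=\beta_i(\tau)(\Gamma P+1)\Pi=\lambda_i(0).
\end{equation}

We claim that $\partial_t^q\lambda_i=O_{2i+q}(1)$ for all $q$. If this holds for smaller $i$, then $\partial_t^q\sigma_i=O_{2i+q}(1)$. The definition of $\lambda_i$ then gives the case $q=0$, and (\ref{eq:ode}) gives the others.

Next expand $\lambda_i(t)K_h-\lambda_i(t+h)$ through order $h^{m-i}$. The remainder is $O_{m+i+1}(h^{m-i+1})$, and $m+i+1\le2m$. In $\tilde\mu_lK_h-\tilde\mu_{l+1}$ the coefficient of $h$ is $\nu\hat H=0$. For $1\le i<m$ the coefficient of $h^{i+1}$ is $\lambda_i\hat H-\partial_t\lambda_i+\sigma_i=0$. Lemma~\ref{lem:stab} therefore applies with $j=2m$ and $\epsilon=h^m$, and gives the expansion with $\lambda_i=\lambda_i(0)$.

Under (\ref{eq:order}) the recursion gives $\sigma_i=0$ and $\lambda_i(t)=0$ for $1\le i<k$, and $\sigma_k=\nu A_{k+1}$.
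\end{proof}

\subsection{Hybrid Algorithm with Exact Force}

A composition of leapfrog steps of order $k$ is admissible, and has $A_i=\hat H^i/i!$ for $i\le k$. Thus (\ref{eq:order}) holds and the error is $O(h^k)$.

The leading term is explicit. For leapfrog itself, with shadow Hamiltonian $H+h^2H_2+\cdots$, we have $A_3=\frac16\hat H^3+\hat H_2$, and so $\nu(A_3\phi)=\nu(H_2\,\hat H\phi)$. Integrating over $t$ gives $\lambda_2(f)=\nu\bigl(H_2\,(T_\tau-1)\Gamma f\bigr)$. The exact flow is reversible, $H_2$ is even in $p$, and $P$ is symmetric in $L^2(\rho)$. Hence
\[
 \lambda_2(f)=-\rho(f\,\Delta S_2),\qquad\Delta S_2=\Gamma\,\langle H_2-T_\tau H_2\rangle_p ,
\]
which identifies the coefficient of $h^2$ in the shift of the action.

\section{Noisy Algorithms}\label{sec:noisy}

From now on we have only an estimator $\tF_a(U,\eta)$, with $\langle\tF_a\rangle_\eta=F_a$. We assume that the $\tF_a$, centred at $a$, form a family in $\Q$. On a single lattice this just means that $\tF$ is smooth and that it and its derivatives grow at most polynomially. The rate at which the noisy force does work is
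\[
 \Theta(\eta)=\sum_ap_a\tF_a(U,\eta).
\]
Although $\Theta$ is extensive, the components $\Theta'_i=\sum_ap_a\,\partial\tF_a/\partial\eta_i$ of its gradient, centred at $i$, form a family in $\Q$. Indeed, $\nabla^\alpha$ of the summand decays faster than any power of both $d(a,i)$ and $d(a,\alpha)$, and $1+d(i,\alpha)\le(1+d(a,i))(1+d(a,\alpha))$. Our algorithms use only $\tF$ and $\Theta'$, and this is why their errors do not grow with the volume.

\subsection{Equations of Motion for the Noise}

Let $\eta=(\eta^1,\eta^2,\dots)$ consist of one or more independent copies of the noise, and let $\bar\nu$ be the product of $\nu$ with their Gaussian distribution. Instead of freezing the noise during a step, we let it move:
\begin{equation}\label{eq:eom}
 \dot U_x=p_xU_x,\qquad\dot p=\tF(U,\eta^1),\qquad\dot\eta=v(U,p,\eta).
\end{equation}
The corresponding vector field is $X=\hat H+(\tF-F)\cdot\partial/\partial p+v\cdot\partial/\partial\eta$. Gaussian integration by parts in $p$ and $\eta$ gives, for local $v$ and $\psi\in\Q^1$,
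\begin{equation}\label{eq:w}
 \bar\nu(X\psi)=\bar\nu(w\psi),\qquad w=\Theta(\eta^1)-p\cdot F+\eta\cdot v-\dv_\eta v .
\end{equation}
The term $p\cdot F$ is the one we cannot compute. We shall cancel it, either against the divergence, which never has to be evaluated, or on average against a noise field that has not yet influenced the motion.

\subsection{Bilinear Noise}

\begin{lemma}\label{lem:bilinear}
If $\tF$ is a quadratic form in $\eta$ plus a term independent of $\eta$, take a single noise field and $v=-\frac12\Theta'(\eta)$. Then $w=0$.
\end{lemma}

\begin{proof}
Write $\Theta=\Theta_0+\eta^TA\eta$ with $A$ symmetric. Then $p\cdot F=\Theta_0+\tr A$ and $v=-A\eta$, so $\eta\cdot v-\dv v=-\eta^TA\eta+\tr A=p\cdot F-\Theta$.
\end{proof}

Adding an antisymmetric matrix to $A$ in the definition of $v$ does not change $w$. We shall use this freedom for fermions in \S\ref{sec:fermions}.

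When $w=0$ it is easy to see what becomes of the positivity obstruction. Let $C_{ab}(U)$ be the covariance of $\tF$. Integration by parts gives $\langle v\cdot\partial\tF_b/\partial\eta\rangle_\eta=-\sum_ap_aC_{ab}$, so for $\phi=\phi(U,p)$
\[
 \langle X^2\phi\rangle_\eta=\hat H^2\phi+\sum_{a,b}C_{ab}\Bigl(\frac\partial{\partial p_a}-p_a\Bigr)\frac{\partial\phi}{\partial p_b}.
\]
The positive diffusion term found in \cite{ck} is still present, and the trajectory follows Hamilton's equations only to first order. But the reaction of the noise supplies exactly the friction that balances this diffusion, and (\ref{eq:w}) shows that the balance persists at all orders.

\subsection{General Noise}

For a general estimator we use $k$ copies $\eta^1,\dots,\eta^k$ and pass the defect $w$ from each to the next. For $1\le j<k$ put $\eta^{j,\theta}=\eta^j\cos\theta+\eta^{j+1}\sin\theta$ and
\[
 V_{j,\theta}=\Theta'(\eta^{j,\theta})\cdot\Bigl(-\sin\theta\,\frac\partial{\partial\eta^j}+\cos\theta\,\frac\partial{\partial\eta^{j+1}}\Bigr).
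\]
The two contributions to the divergence of this vector field cancel, so that
\begin{equation}\label{eq:shear}
 \dv V_{j,\theta}=0,\qquad\eta\cdot V_{j,\theta}=\frac d{d\theta}\Theta(\eta^{j,\theta}).
\end{equation}

We integrate over $0\le\theta\le\pi/2$ by trigonometric interpolation of degree $q\ge1$. The nodes and weights are
\[
 \theta_l=\frac{2\pi l}{2q+1},\qquad
 c_l=\frac1{2q+1}\int_0^{\pi/2}\Bigl(1+2\sum_{i=1}^q\cos i(\theta-\theta_l)\Bigr)d\theta\qquad(0\le l\le2q).
\]
This rule is exact for trigonometric polynomials of degree $q$. The partial sums of $\sum_ii^{-1}\sin i\theta$ are uniformly bounded, so $\sum_l|c_l|$ is bounded independently of $q$. Summing the Fourier coefficients of index greater than $q$ shows that, for each integer $s\ge1$, the error of the rule on a smooth periodic function $g$ is at most $C_sq^{-s}\int_0^{2\pi}|g^{(s+1)}|$. We define
\begin{equation}\label{eq:chain}
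 v\cdot\frac\partial{\partial\eta}=\sum_{j=1}^{k-1}\sum_{l=0}^{2q}c_l\,V_{j,\theta_l},
\end{equation}
which is a local vector field, uniformly in $q$.

\begin{lemma}\label{lem:chain}
With the choice (\ref{eq:chain}), and for $1\le i\le k$, the functional $\phi\mapsto\bar\nu(X^i\phi)$ on functions of $(U,p)$ is $O_i(q^{-s})$ for every $s$. It vanishes if $\tF$ is a polynomial in $\eta$ of degree at most $q$.
\end{lemma}

\begin{proof}
Let $\E_a(U,\eta)$ be the sum over $j$ of the quadrature errors for the functions $\frac d{d\theta}\tF_a(U,\eta^{j,\theta})$. It is zero in the polynomial case. In general, Lemma~\ref{lem:closure} shows that the $\theta$-derivatives of these functions lie in $\Q$, so for each $s$ there is an $r$ with $[\E_a]_r\le Cq^{-s}$. By (\ref{eq:shear}) the sum over $j$ telescopes, leaving
\[
 w=p\cdot\bigl(\tF(U,\eta^k)-F\bigr)+p\cdot\E .
\]

The function $X\phi$ involves no noise field other than $\eta^1$. The velocity of $\eta^j$ involves only $\eta^{j-1}$, $\eta^j$ and $\eta^{j+1}$, so by induction $X^j\phi$ involves only $\eta^1,\dots,\eta^j$. Hence $\psi=X^{i-1}\phi$ is independent of $\eta^k$, and the first term of $w$ drops out of (\ref{eq:w}) on averaging over $\eta^k$. Since $\E$ does not depend on $p$,
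\[
 \bar\nu(X^i\phi)=\sum_a\bar\nu(p_a\E_a\psi)=\sum_a\bar\nu\Bigl(\E_a\frac{\partial\psi}{\partial p_a}\Bigr).
\]
For $\phi\in\Q^i$ we have $\psi\in\Q^1$. Thus $\sum_a[\partial\psi/\partial p_a]_r$ is bounded for some $r$, and the right-hand side is at most $Cq^{-s}$.
\end{proof}

\subsection{The $R^{(k)}$ Algorithm}

It remains to integrate (\ref{eq:eom}) over one step. Following Munthe-Kaas \cite{mk}, we write the moving gauge field as $e^\xi U$, with $U$ its initial value, and solve
\begin{equation}\label{eq:rkmk}
 \dot\xi_x=\sum_{i=0}^{k-1}\frac{B_i}{i!}(\ad\xi_x)^ip_x,\qquad
 \dot p=\tF(e^\xi U,\eta^1),\qquad\dot\eta=v(e^\xi U,p,\eta),\qquad\xi(0)=0 .
\end{equation}
Here the Bernoulli numbers are defined by $z/(e^z-1)=\sum_iB_iz^i/i!$. With the full series, (\ref{eq:rkmk}) is equivalent to (\ref{eq:eom}) for small times. As $\xi=O(t)$, the truncation changes the solution by $O(t^{k+1})$.

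Fix an explicit Runge--Kutta method of order $k$, that is, one whose result agrees with the Taylor series of the solution through $h^k$. Such methods exist for all $k$ \cite{hnw}. Fix also a smooth function $\cut$ of compact support with $\cut(z)=z$ near zero. A step of $R^{(k)}$ has three parts.
\begin{itemize}
\item Draw the noise fields from a Gaussian heatbath.
\item Apply the Runge--Kutta method to (\ref{eq:rkmk}) with step size $h$. This gives $\xi'$ and a momentum $p+h\bar F$, where $\bar F$ is a linear combination of the forces at the stages, with weights that sum to one.
\item Set $U'=e^{\xi'}U$ and, with $\tF_a$ evaluated at the start of the step,
\[
 p'_a=p_a+h\tF_a+h\cut(\bar F_a-\tF_a).
\]
\end{itemize}
The cutoff tames rare large increments, in the spirit of \cite{hjk}. The momenta are refreshed after every $\tau/h$ steps.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and assume $(\Gamma_{4k})$. For each family of observables $f$ in $\Q^{4k}$, every fixed point of $R^{(k)}$ satisfies
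\[
 |\rho_h(f)-\rho(f)|\le Ch^k,
\]
with $C$ independent of $h$ and of the lattice, in each of the following cases.
\begin{itemize}
\item[(i)] There is one noise field, and $v$ is local with $w=0$, as in Lemma~\ref{lem:bilinear}.
\item[(ii)] $\tF$ is a polynomial in $\eta$ of degree at most $q$, and $v$ is given by (\ref{eq:chain}).
\item[(iii)] $\tF$ is any unbiased estimator in $\Q$, and $v$ is given by (\ref{eq:chain}) with $q=\lceil h^{-\delta}\rceil$ for any fixed $\delta>0$.
\end{itemize}
\end{theorem}

Each stage takes one evaluation of $\tF$, together with one of $v$ in case (i), or $(k-1)(2q+1)$ of $\Theta'$ in cases (ii) and (iii). In the first two cases an error $\varepsilon$ therefore costs $O(\varepsilon^{-1/k})$ evaluations per trajectory, and in the third $O(\varepsilon^{-(1+\delta)/k})$.

\begin{proof}
In case (iii) we first treat $q$ as an independent label of the collection of lattices. All the following bounds are uniform in it.

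The step is built from the local fields $\tF$ and $v$ by finitely many sums, products, compositions, and substitutions into $\cut$ and the exponential. The last two functions are bounded together with all their derivatives. The step is therefore local by Lemma~\ref{lem:closure}. It is stable because $|p'_a-p_a|\le h(|\tF_a(U,\eta^1)|+\sup|\cut|)$.

At $h=0$ we have $\bar F=\tF$. For given initial data the cutoff is thus inactive when $h$ is small, and does not affect derivatives at $h=0$. By the order of the Runge--Kutta method,
\begin{equation}\label{eq:AX}
 A_i\phi=\frac1{i!}\langle X^i\phi\rangle_\eta\qquad(0\le i\le k).
\end{equation}
In particular $A_1=\hat H$, so the step is admissible.

By (\ref{eq:w}) and Lemma~\ref{lem:chain}, the functionals $\nu A_1,\dots,\nu A_k$ vanish in cases (i) and (ii), and are $O_k(q^{-s})$ in case (iii). Hence $\nu K_h-\nu=O_{k+1}(h\epsilon)$, with $\epsilon=h^k$ or $\epsilon=h^k+q^{-s}$ respectively. Apply Lemma~\ref{lem:stab} with $\tilde\mu_l=\nu$, $j=k+1$ and $m=k$, which is allowed as $3k+1\le4k$. In case (iii), finally take $s\ge k/\delta$.
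\end{proof}

\subsection{Fermions and the $R$ Algorithm}\label{sec:fermions}

Take $S=S_G-n\ln\det M^\dagger M$ on periodic hypercubic lattices. Here $n$ is any real number, $S_G$ is the plaquette action at coupling $\beta$, and $M$ is the staggered Dirac operator of mass $m_q>0$. Let $\eta$ be complex with weight $e^{-\eta^\dagger\eta}$, so that $\sqrt2$ times its real and imaginary parts are standard Gaussians. The estimator used in \cite{gottlieb,ck} can be written
\[
 \tF_a=-\partial_aS_G+2n\re\eta^\dagger(\partial_aM)M^{-1}\eta .
\]
For a linear motion $\dot\eta=\Omega\eta$, the last two terms of $w$ are $2\re(\eta^\dagger\Omega\eta-\tr\Omega)$. With $\dot M=\sum_ap_a\partial_aM$ we therefore have $w=0$ for
\begin{equation}\label{eq:transport}
 \dot\eta=\Omega\eta,\qquad\Omega=-n\,\dot MM^{-1},
\end{equation}
and equally for $\dot\eta=\Omega^\dagger\eta$. With the choice (\ref{eq:transport}), the single solution $M^{-1}\eta$ gives both the force and the velocity of the noise.

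We check the locality hypotheses. The operator $M$ is bounded and of finite range, and $\|M^{-1}\|\le1/m_q$. The Neumann series for $(M^\dagger M)^{-1}$ about a large multiple of the identity converges geometrically, and its $i$th term has range $O(i)$. Thus the entries of $M^{-1}=(M^\dagger M)^{-1}M^\dagger$ decay at some exponential rate $2\kappa$, uniformly in $U$ and $\Lambda$. Each derivative of the fermionic part of $F_a$, $\tF_a$ or $v_i$ is a finite sum of chains of such propagators. Each chain starts near the centre and passes near every differentiated variable. This gives (\ref{eq:force}) and the locality of $\tF$ and $v$. Expanding $M^{-1}$ in powers of $1/m_q$ shows that $L_1=O(|\beta|+|n|/m_q)$ for large $m_q$ at fixed $\kappa$. Finally, $S$ is real analytic. Proposition~\ref{prop:poisson} and Theorem~\ref{thm:main} now give the following.

\begin{corollary}
For every real $n$ and every $k$, the algorithm $R^{(k)}$ based on (\ref{eq:transport}) uses one Dirac solve per Runge--Kutta stage. Its errors in smooth observables are $O(h^k)$ on each finite lattice, for all $\beta$, $m_q>0$ and $\tau$. For observables in $\Q$ and $\tau\le1$, the bound is uniform in the volume if $|\beta|$ and $1/m_q$ are small enough in terms of $k$, $n$ and $\tau$, or if case (b) of Proposition~\ref{prop:poisson} applies with $J=4k$. The classical Runge--Kutta method gives fourth order with four solves per step.
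\end{corollary}

The older algorithms correspond to the adjoint motion $\dot\eta=\Omega^\dagger\eta$. For $n=1$ this says that $M^\dagger\eta$ is constant, which is the usual pseudofermion dynamics. For general $n$, a step of the $R$ algorithm is
\[
 U_{1/2}=e^{hp/2}U,\qquad p'=p+h\tF(U_{1/2},\tilde\eta),\qquad U'=e^{hp'/2}U_{1/2},
\]
where
\[
 \tilde\eta=M^\dagger(U_{1/2})^{-1}\,M^\dagger\bigl(e^{(1-n)hp/2}U\bigr)\,\eta=\eta+\tfrac h2\,\Omega^\dagger\eta+O(h^2).
\]
It agrees with the solution of (\ref{eq:eom}) in $(U,p)$ through order $h^2$, so (\ref{eq:AX}) and (\ref{eq:order}) hold with $k=2$. The step is local, and it is stable because $\tilde\eta$ is Gaussian with uniformly bounded covariance.

Theorem~\ref{thm:exp} therefore gives a complete expansion, starting at $h^2$, for the $R$ algorithm and for its case $n=1$, the $\chi$ algorithm of \cite{ck}. For the $R_0$ algorithm, in which $\tilde\eta=\eta$, it gives an expansion starting at $h$.

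\section{Conclusions}

The variance of a noisy force does not limit the order of the equilibrium distribution. Once the noise is allowed to react to the momenta, the heating it causes is balanced by friction to any desired order. For bilinear estimators the balance is exact in continuous time, and the time shift in the $R$ algorithm is the first term of this reaction. For general estimators a chain of $k$ noise fields achieves it through order $k$.

We have also shown that equilibrium expectation values of inexact Hybrid algorithms have expansions to all orders, whose coefficients and remainders are controlled by the ideal algorithm and by local bounds on the step.

These statements concern smooth observables at fixed trajectory length, and are not pointwise bounds on $\Delta S$. The estimator must depend smoothly on Gaussian noise, which excludes discrete subsampling. We have not tracked the growth of the constants with $k$ or $1/m_q$, and we make no claim about practical efficiency relative to rational approximations.

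\appendix

\section{Properties of Local Functions}\label{app:local}

For a map $\Psi$ and a single derivative $\nabla_e$ we have $\nabla_e(g\circ\Psi)=\sum_bJ_{eb}\,(\nabla_bg)\circ\Psi$. Here $J_{eb}=\nabla_e\Psi_b$ for a real coordinate, and $J_{eb}=(t_c,\Psi_y^\dagger\nabla_e\Psi_y)$ for a link index $b=(y,c)$. Iterating, we find for nonempty $\alpha$
\begin{equation}\label{eq:faa}
 \nabla^\alpha(g\circ\Psi)=\sum_{\alpha^1,\dots,\alpha^l}\ \sum_{\beta=(b_1,\dots,b_l)}
 \bigl((\nabla^\beta g)\circ\Psi\bigr)\prod_{i=1}^lJ_{\alpha^ib_i}.
\end{equation}
The first sum is over the partitions of $\alpha$ into nonempty subwords, ordered by their last letters, and $J_{\alpha'e,b}=\nabla^{\alpha'}J_{eb}$. In every term
\begin{equation}\label{eq:tri}
 d(x,\alpha)\le d(x,\beta)+\sum_id(b_i,\alpha^i).
\end{equation}
We also note that the exponential and all its derivatives are bounded on the Lie algebra. This follows by iterating $de^\xi=\int_0^1e^{t\xi}\,d\xi\,e^{(1-t)\xi}dt$, since $e^{t\xi}$ is unitary.

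\begin{lemma}\label{lem:closure}
(i) For functions with a common centre, $\Q^j$ is closed under sums, products, and substitution into a fixed smooth function that is bounded with all its derivatives. It is also closed under Gaussian averages and averages over a continuous parameter.

(ii) Let $g\in\Q^j$, let $\Psi_h$ be a local map, and let $X$ be a local vector field. Then $\partial_h^i(g\circ\Psi_h)\in\Q^{j-i}$ for $0\le i\le j$, and $Xg\in\Q^{j-1}$ if $j\ge1$.
\end{lemma}

\begin{proof}
The norm $[\,\cdot\,]_r$ is nonincreasing in $r$. Its unit ball is convex and closed under pointwise limits, and a Gaussian average increases it by at most a factor depending on $r$. The weighted inequality of arithmetic and geometric means, applied to $(1+|z_i|)^r(1+|z_{i'}|)^{r'}$, gives
\[
 [gg']_{r+r'}\le[g]_r\,[g']_{r'} .
\]
Together with the Leibniz and chain rules this proves (i).

If $[\Psi_i]_{r'}\le C$ for all real components of $\Psi$, the same inequality gives $[g\circ\Psi]_{rr'}\le(1+C)^r[g]_r$ for integer $r$. For any $s$ and $s'$, a term of (\ref{eq:faa}) is thus bounded in a suitable norm $[\,\cdot\,]_r$ by
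\[
 C(1+d(x,\beta))^{-s-s'}\prod_i(1+d(b_i,\alpha^i))^{-s}\le C(1+d(x,\beta))^{-s'}(1+d(x,\alpha))^{-s},
\]
where we used (\ref{eq:tri}). Balls grow polynomially, so for large $s'$ the sum over $\beta$ is bounded independently of $\Lambda$. Derivatives in $h$ are handled as extra letters that do not contribute to distances, each of which puts at most one more derivative on $g$. The sum $Xg=\sum_bX_b\nabla_bg$ is estimated in the same way.
\end{proof}

In the rest of the appendices we use $u=\tau p$ in place of $p$, also in the norms (\ref{eq:force}), and rescale time to $0\le t\le1$. Hamilton's equations become
\[
 \dot W_x=Y_xW_x,\qquad\dot Y_x=\tau^2F_x(W),\qquad(W,Y)(0)=(U,u).
\]

\begin{lemma}\label{lem:flow}
For $0\le t\le1$ and every $j\ge1$,
\[
 \|Y_x(t)-u_x\|_{j,x}+\|W_x(t)-e^{tu_x}U_x\|_{j,x}\le C_j\,\tau^2L_j .
\]
The constant $C_j$ depends only on $j$, $G$ and an upper bound for $\tau^2L_j$. In particular, the maps given by the flow over one trajectory form a family of local maps.
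\end{lemma}

\begin{proof}
For $1\le i\le j$ let
\[
 m_i(t)=\max_x\sum_{|\alpha|=i}e^{\kappa d(x,\alpha)}\bigl(\sup|\nabla^\alpha W_x(t)|+\sup|\nabla^\alpha Y_x(t)|\bigr).
\]
We first take the suprema over a compact set of initial data, so that they are finite. The bounds will not depend on this set.

Differentiate the equations of motion. The only unbounded coefficient occurs in the term $Y_x\nabla^\alpha W_x$. Since $Y_x$ is anti-Hermitian, this term does not change the norm of $\nabla^\alpha W_x$. By the Leibniz rule, (\ref{eq:faa}) and (\ref{eq:tri}), the other terms contribute at most a constant times $m_i$, plus a polynomial in $m_1,\dots,m_{i-1}$. By induction on $i$ we get $m_i(t)\le C+C\int_0^tm_i$, and Gronwall's inequality bounds $m_i$.

Hence $\|F_x(W)\|_{j,x}\le CL_j$, which gives the estimate for $Y$. The estimate for $W$ follows from
\[
 W_x(t)-e^{tu_x}U_x=\int_0^te^{(t-t')u_x}\bigl(Y_x(t')-u_x\bigr)W_x(t')\,dt' .
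\]
\end{proof}

\section{Relaxation of the Ideal Algorithm}\label{app:poisson}

We prove Proposition~\ref{prop:poisson} by inequalities of Lasota--Yorke type \cite{ly}. Write $W=W(1)$, so that $Pf=\langle f\circ W\rangle_p$, and put $\|f\|_{(j)}=\max_{|\alpha|=j}\sup|D^\alpha f|$. By Lemma~\ref{lem:flow}, the coefficients in (\ref{eq:faa}) for the map $W$ satisfy
\begin{equation}\label{eq:J}
 \sum_{1\le|\alpha|\le j}e^{\kappa d(b,\alpha)}\sup|J_{\alpha b}|\le C .
\end{equation}

\subsection{A Single Lattice}

Tonelli's theorem \cite{mather} states that any two points of a compact connected Riemannian manifold are joined, in a prescribed time, by a minimizer of kinetic minus potential action, and that this minimizer solves the equations of motion. So $u\mapsto W(U,u)$ is onto for each $U$. By Sard's theorem its Jacobian determinant is not identically zero. Being real analytic, it vanishes only on a null set.

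Let $\cal R$ be the open set of $(U,u)$ where this determinant is nonzero. Take smooth functions $0\le\chi\le1$ with compact support in $\cal R$ that increase to its indicator. By Dini's theorem, for each $\delta>0$ one of them has $\sup_U\langle1-\chi\rangle_p\le\delta$. On $\cal R$ we can write $(D_bg)\circ W=Z_b(g\circ W)$, with $Z_b$ a smooth vector field in the $u$ directions.

In (\ref{eq:faa}), split each term with $j$ derivatives on $f$ using $1=\chi+(1-\chi)$, and integrate the first part by parts in $u$. For $j\ge1$ this gives
\[
 \|Pf\|_{(j)}\le C\delta\,\|f\|_{(j)}+C_\delta\sum_{i<j}\|f\|_{(i)} ,
\]
with $C$ independent of $\delta$. A bounded sequence in $C^j$ has a subsequence that converges in $C^{j-1}$, and $\delta$ is arbitrary. Thus $P$ is compact on $C^j$.

Suppose that $Pf=zf$ with $|z|\ge1$, and let $U$ maximize $|f|$. Then $f(W(U,u))$ is independent of $u$, so $f$ is constant by surjectivity. The spectral radius of $P$ on the invariant subspace $\rho(f)=0$ is therefore less than one. Hence $\Gamma$ converges and is bounded on $C^j$, which proves (a).

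\subsection{Uniform Mixing}

Let $\tau\le1$ and $\epsilon=\tau^2L_1\le1$. In this subsection and the next, $C_1$ denotes constants depending only on $G$, $\kappa$, $C_0$ and $d_0$. The derivatives $D_a$ commute with the free motion $U\mapsto e^uU$, so Lemma~\ref{lem:flow} gives
\begin{equation}\label{eq:jac}
 D_a(g\circ W)=\sum_b(\delta_{ab}+E_{ab})(D_bg)\circ W,\qquad
 \frac\partial{\partial u_a}(g\circ W)=\sum_b(I_{ab}+E'_{ab})(D_bg)\circ W,
\end{equation}
with $|E_{ab}|+|E'_{ab}|\le C_1\epsilon\,e^{-\kappa d(a,b)}$. The matrix $I$ is block diagonal. Its block at $x$ depends only on $(U_x,u_x)$, and is invertible when $u_x$ is a regular point of the exponential map.

The regular points form an open set of full measure containing zero. By Dini's theorem there is a smooth $0\le\chi\le1$, compactly supported in this set, with $\langle1-\chi(\tau p_x)\rangle_p\le\frac18$ for all $0\le\tau\le1$. For $a=(x,c)$ let $Z_a=\chi(u_x)\sum_b(I^{-1})_{ab}\,\partial/\partial u_b$. Integration by parts gives $\langle Z_a(g\circ W)\rangle_p=\langle\zeta_a\,g\circ W\rangle_p$. The function $\zeta_a(U_x,u_x)$ is bounded by a constant depending on $\tau$, and has zero mean over $u_x$. From (\ref{eq:jac}) we obtain
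\begin{equation}\label{eq:ibp}
 |PD_ag|\le\tfrac18\sup|D_ag|+C_1\epsilon\sum_be^{-\kappa d(a,b)}\sup|D_bg|+|\langle\zeta_a\,g\circ W\rangle_p| .
\end{equation}

For $|\alpha|=j$, the terms of $D^\alpha(f\circ W)$ with $j$ derivatives on $f$ are $\sum_\beta\prod_i(\delta+E)_{\alpha_i\beta_i}(D^\beta f)\circ W$. We apply (\ref{eq:ibp}) to the term without any $E$, bound the rest of this sum directly, and use (\ref{eq:J}) for the terms with fewer derivatives. The result is
\[
 \|Pf\|_{(j)}\le\Bigl[\tfrac18+C_1\epsilon+(1+C_1\epsilon)^j-1\Bigr]\|f\|_{(j)}+C\sum_{i<j}\|f\|_{(i)} .
\]
If $\epsilon\le c/J$ with $c$ small, the bracket is at most $\frac12$ for $1\le j\le J$. Now let $f$ range over a family in $\Q^j$. Starting from (\ref{eq:mix}), induction on the number of derivatives gives a $\gamma'>0$ such that
\begin{equation}\label{eq:time}
 \sup|D^\alpha(P^lf-\rho(f))|\le Ce^{-\gamma'l}\qquad(|\alpha|\le j).
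\end{equation}

It remains to obtain decay in space. The weight $\omega(R)=(1+\kappa R/s)^s$ satisfies $\omega(R+R')\le\omega(R)e^{\kappa R'}$ for every $s>0$. By (\ref{eq:faa}), (\ref{eq:tri}) and (\ref{eq:J}), the operator $P$ multiplies the norm $\sum_{|\alpha|\le j}\omega(d(x,\alpha))\sup|D^\alpha f|$ by at most a constant $C_*$ that does not depend on $s$. Thus
\begin{equation}\label{eq:space}
 \sup|D^\alpha(P^lf-\rho(f))|\le C_s\,C_*^l\,(1+d(x,\alpha))^{-s}.
\end{equation}
Choose $0<\theta<1$ with $C_*^\theta e^{-\gamma'(1-\theta)}<1$. The geometric mean of (\ref{eq:space}) and (\ref{eq:time}), with exponents $\theta$ and $1-\theta$, is summable in $l$. Its sum is at most $C(1+d(x,\alpha))^{-\theta s}$. Since $s$ is arbitrary, $\Gamma f\in\Q^j$, which proves (b).

\subsection{Strong Coupling}

By (b) it suffices to prove (\ref{eq:mix}) for small $\epsilon$. Let $\osc_xf$ be the largest change in $f$ that can be produced by altering $U_x$ alone, and put
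\[
 |f|_0=\sum_x\osc_xf,\qquad|f|_1=\sum_a\sup|D_af| .
\]
Suppose that $(U,u)$ and $(U',u')$ differ only on the link $x$, and let $W$ and $W'$ be the corresponding end points. For $y\ne x$, (\ref{eq:jac}) shows that the distance from $W_y$ to $W'_y$ is at most $C_1\epsilon\,e^{-\kappa d(x,y)}(1+|u_x-u'_x|)$. By Lemma~\ref{lem:flow}, $W_x$ and $W'_x$ are within $C_1\epsilon$ of their free values. Therefore
\begin{equation}\label{eq:couple}
 |f(W)-f(W')|\le{\bf1}\{e^{u_x}U_x\ne e^{u'_x}U'_x\}\osc_xf
 +C_1\epsilon\,(1+|u_x-u'_x|)\sum_be^{-\kappa d(x,b)}\sup|D_bf| .
\end{equation}

The exponential is a Lipschitz map of a ball onto $G$. The distribution of $e^{u_x}$ therefore dominates $\gamma_0$ times Haar measure, for some $\gamma_0=\gamma_0(\tau)>0$. So we may couple two Gaussians $u_x$ and $u_x'$ in such a way that the indicator in (\ref{eq:couple}) has mean at most $1-\gamma_0$. Averaging and summing over $x$ gives
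\[
 |Pf|_0\le(1-\gamma_0)|f|_0+C_\tau\epsilon\,|f|_1 .
\]

Since $\zeta_a$ has zero mean over $u_x$, we may bound the last term of (\ref{eq:ibp}) by (\ref{eq:couple}) with $U'=U$ and $u'_x=0$. Using (\ref{eq:jac}) and summing over $a$, we find
\[
 |Pf|_1\le C_\tau|f|_0+(\tfrac18+C_\tau\epsilon)|f|_1 .
\]
The $2\times2$ matrix of these two inequalities has spectral radius less than one at $\epsilon=0$, and hence for small $\epsilon$. Finally, $\sup|P^lf-\rho(f)|\le|P^lf|_0$ and $|f|_0\le C_1|f|_1$. This gives (\ref{eq:mix}) and proves (c).

\end{document}
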